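# The Worst-Case Convergence Exponent of the Continuous LASSO on Uniform Linear Arrays Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of sources is consistent for the continuous LASSO if it is the unique solution of the noiseless problem. Its estimates then converge as the sum $\delta$ of the noise norm, the regularization parameter and the grid spacing tends to zero. We determine how slow this convergence can be. On a uniform linear array with any number of sensors and snapshots, every fixed consistent configuration has direction, amplitude and false alarm errors $o(\delta^{1/2})$. No larger exponent holds for all array sizes: for every $m\ge18$ sensors we construct a single-snapshot configuration with exponent at most $1/2+1/m$, although its Cramér–Rao bound is finite. In Gaussian noise, its mean squared error exceeds that bound by a factor of order at least $\mathrm{SNR}^{1/2-1/m}$, however the regularization parameter is chosen below a fixed constant. On nonuniform arrays with more sources than sensors, some solutions converge with arbitrarily small exponents.

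## I. Introduction

Sparse regression has become a standard tool for Direction of Arrival (DOA) estimation. The LASSO places candidate sources on a grid and penalizes the sum of their amplitudes. Refining the grid leads to the continuous LASSO (CLASS), also known as atomic norm denoising [2] or the Beurling LASSO.

Panahi and Viberg [1] examined this method as a parametric estimator. They showed that the estimates approach the noiseless CLASS solution when the noise, the regularization parameter and the grid spacing are small [1, Theorem 2]. This statement has no rate. They then linearized the error [1, Theorem 4] and compared it with the Cramér–Rao Bound (CRB), finding that the loss is often negligible. We ask what rate follows from consistency alone.

The rates available for a continuum need more than consistency. Duval and Peyré [5] obtain an $O(\delta)$ error under a nondegeneracy condition on the dual solution. The localization bounds in [6], [7] and the comparison with the CRB in [8] use separated sources, while [9] uses nonnegative amplitudes. Without such conditions, one has weak convergence and a bound on a Bregman distance [3], [4]. CLASS is also a semidefinite program, but general error bounds for such programs have exponents that may decrease exponentially with the problem size [12].

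The closest results concern finite dictionaries. There, uniqueness gives a linear rate for the real LASSO [10], and Fadili, Nghia and Tran [11] showed that it gives an $O(\delta^{1/2})$ rate for the group LASSO. The constants depend on the dictionary, so these results do not pass to the limit of dense grids. We show that the square-root rate is in fact false for some continuous dictionaries, and that it holds and is optimal for the Uniform Linear Array (ULA).

The contributions are as follows.

- On a ULA, every fixed consistent decomposition has error $o(\delta^{1/2})$, with no separation, sign or nondegeneracy assumption.
- We construct ULA decompositions whose error is of exact order $\delta^{2k/(4k-1)}$ for a range of noise directions, with $k$ proportional to the number of sensors. Hence no first-order error formula covers all consistent decompositions.
- For these single-snapshot examples in Gaussian noise, no choice of a small regularization parameter restores the order of the CRB.
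- On nonuniform arrays, no positive exponent is valid for all array sizes and all solutions. These examples have more sources than sensors.

## II. Mathematical Modeling

### A. LASSO and CLASS

The ULA with $m$ sensors has the manifold
$$a(\theta)=(1,e^{-j\theta},\dots,e^{-j(m-1)\theta})^{\mathsf T},\qquad \theta\in\mathbb R/2\pi\mathbb Z,$$
where $\theta$ is the electrical angle. A decomposition with $T$ snapshots is a finitely supported measure $\mu=\sum_i s_i[\vartheta_i]$. Here $[\vartheta]$ is a unit point mass and $s_i\in\mathbb C^T$ is a row vector. We write
$$\Phi\mu=\sum_i a(\vartheta_i)s_i,\qquad |\mu|=\sum_i|s_i|[\vartheta_i],\qquad \|\mu\|=\sum_i|s_i|.$$
For vectors and matrices, $|\cdot|$ is the Euclidean norm and $\langle Z,X\rangle=\operatorname{Re}\operatorname{tr}Z^HX$.

The true decomposition is $\mu_0=\sum_{l=1}^n p_l\gamma_l[\theta_l]$, with $p_l>0$ and $|\gamma_l|=1$. We observe $Y=X_0+E$, where $X_0=\Phi\mu_0$. An *estimate* is any minimizer $\hat\mu$ of
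$$\tfrac12|Y-\Phi\mu|^2+\lambda\|\mu\|\tag{1}$$
over decompositions supported on a closed set $\tilde\Theta$. For $\lambda=0$, we minimize $\|\mu\|$ subject to $\Phi\mu=Y$. Let $h$ be the largest distance from a point of the circle to $\tilde\Theta$, so that $h=0$ gives CLASS. Put
$$\delta=|E|+\lambda+h,\qquad V(X)=\min\{\|\mu\|:\Phi\mu=X\}.$$
We call $\mu_0$ *consistent* if it is the only decomposition attaining $V(X_0)$.

### B. Error Measures

As in [1], the estimated indexes near a source form its *cloud*, and the others are *false alarms*. Fix disjoint closed intervals $I_l$ centered at the $\theta_l$. Define
$$\pi_l=\frac1{p_l}\int_{I_l}(\theta-\theta_l)\,d|\mu|,\qquad \Delta_l=\mu(I_l)-p_l\gamma_l,\qquad D_l=\int_{I_l}(\theta-\theta_l)^2d|\mu|.$$
These are the DOA error, the amplitude error and the dispersion of the $l$th cloud. Let $F$ be the mass of $|\mu|$ outside the intervals, and set
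$$\operatorname{Err}(\mu)=F+\sum_l\big(|\pi_l|+|\Delta_l|+D_l\big).$$
The positive constants $c,C$ may change between lines. They may depend on the array, $\mu_0$ and the intervals, but not on $E$, $\lambda$ or $\tilde\Theta$.

### C. Dual Verifiers

A *verifier* of a consistent $\mu_0$ is a matrix $Z$ whose polynomial $\eta(\theta)=a(\theta)^HZ$ satisfies $|\eta|\le1$ everywhere and $\eta(\theta_l)=\gamma_l$. By convex duality, verifiers exist and are exactly the subgradients of $V$ at $X_0$.

Put $q=1-|\eta|^2$, and write $d\mu=\kappa\,d|\mu|$ with $|\kappa|=1$. The Bregman distance [3], [4] associated with $Z$ is
$$b(\mu)=\|\mu\|-\langle Z,\Phi\mu\rangle=\frac12\int\big(|\kappa-\eta|^2+q\big)\,d|\mu|.\tag{2}$$

**Lemma 1.** For small $\delta$, every estimate, with $\hat X=\Phi\hat\mu$, has a matrix $\hat Z$ such that
$$Y-\hat X=\lambda\hat Z,\qquad \langle\hat Z,\hat X\rangle=\|\hat\mu\|,\qquad \max_\theta|a(\theta)^H\hat Z|\le1+Ch^2.$$
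Consequently, $|\hat X-X_0|\le2\delta$ and $\|\hat\mu\|\le V(\hat X)+Ch^2$.

*Proof.* The optimality conditions give the two identities, together with $|a^H\hat Z|\le1$ on $\tilde\Theta$. The function $|a^H\hat Z|^2$ is a trigonometric polynomial of degree at most $m-1$. By Bernstein's inequality, within distance $h$ of its maximum point it is at least $1-(m-1)^2h^2/2$ times its maximum. This gives the third relation. Parseval's identity then gives $|\hat Z|\le2$, and $\langle\hat Z,\hat X\rangle\le(1+Ch^2)V(\hat X)$. ∎

## III. Convergence of Consistent Estimates

### A. A Universal Rate

The Bregman distance alone controls the DOAs poorly, since $q$ may vanish to a high order or even identically. On a ULA, the data equations supply the missing information.

**Lemma 2.** Let $\mu_0$ be consistent on a ULA and let $Z$ be any verifier. There is a constant $C_Z$ such that, whenever $\|\mu\|\le\|\mu_0\|+1$,
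$$\operatorname{Err}(\mu)\le C_Z\big(|\Phi\mu-X_0|+\sqrt{b(\mu)}\big).$$

*Proof.* See Appendix A.

**Theorem 1.** Fix a consistent decomposition on a ULA, with any $m$ and $T$. Then
$$\operatorname{Err}(\hat\mu)=o(\delta^{1/2})\qquad\text{as }\delta\to0,$$
uniformly over the noise, the regularization parameter, the grid and the choice of minimizer.

*Proof.* Take any sequence of estimates with $\delta\to0$. By Lemma 1, we may pass to a subsequence on which $(\hat X-X_0)/\delta$ has a limit $H$. Choose a verifier $Z$ maximizing $\langle Z,H\rangle$. This maximum is the directional derivative of the norm $V$ at $X_0$. Since $V$ is Lipschitz,
$$V(\hat X)=V(X_0)+\delta\langle Z,H\rangle+o(\delta)=\langle Z,\hat X\rangle+o(\delta).$$
Lemma 1 gives $b(\hat\mu)=o(\delta)$, and Lemma 2 gives $\operatorname{Err}(\hat\mu)=o(\delta^{1/2})$. Every sequence has such a subsequence, which proves the claim. ∎

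### B. Slowly Converging Decompositions

Our main result shows that Theorem 1 has the best possible exponent. For $T=1$, we use lower-case letters $x_0,e,z$ for $X_0,E,Z$.

**Theorem 2.** Let $d\ge1$ and $3\le k\le2d+1$ be integers, and put
$$m=3d+2k,\qquad n=2d+k,\qquad T=1,\qquad \beta=\frac{2k}{4k-1}.$$
There are distinct $\theta_1,\dots,\theta_n\in(0,2\pi)$, phases $\gamma_l$ and a nonzero $w\in\mathbb C^m$ for which the following holds, for all $p_l>0$ and all intervals $I_l$ that avoid $0$.

**a)** The decomposition $\mu_0$ is consistent. The Jacobian of $x_0$ with respect to its $3n$ real parameters has full column rank.

**b)** For every $\epsilon>0$ there are $c,C,\delta_0>0$ such that, if $\delta\le\delta_0$ and
$$\langle w,e\rangle\ge\epsilon(|e|+h),\tag{3}$$
then every estimate satisfies
$$c\,\delta^\beta\le\min\{F,|\pi_1|,\dots,|\pi_n|\}\le\operatorname{Err}(\hat\mu)\le C\delta^\beta.$$

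*Proof.* The construction is in Appendix B and its analysis is in Appendix C.

The smallest case has nine sensors, five sources and $\beta=6/11$.

The idea is to make $q$ vanish to order $2k$ at one extra direction, whose atom lies in the range of the Jacobian. A false alarm of amplitude $t$ at that direction can be cancelled by moving the true sources, at a cost of order $t^2$. If it is spread over a width $u$, it can absorb a perturbation of size $tu^{2k-1}$ at a cost of order $tu^{2k}$. The costs balance at $t=u^{2k}$ and $\delta=u^{4k-1}$.

**Corollary 1.** For every $m\ge18$ and every $T$, there is a consistent ULA decomposition and a sequence of CLASS estimates with $\delta\to0$ whose DOA errors are at least $c\,\delta^{1/2+1/m}$. Thus $1/2$ is the largest exponent valid for all ULAs.

*Proof.* Let $d$ be the least integer with $d\ge(m-2)/7$ and $d\equiv m\pmod 2$. Put $k=(m-3d)/2$. Then $k\le2d+1$ and $k>(2m-18)/7>2$. Also,
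$$\beta-\frac12=\frac1{8k-2}<\frac7{16m-158}\le\frac1m.$$
For $T>1$, append zero snapshots to the data. Every minimizer vanishes in those snapshots, since deleting them would otherwise reduce the cost. ∎

Condition (3) allows $e=0$ and $h=0$. Thus, even with noiseless data, the bias is of order $\lambda^\beta$ rather than $\lambda$. The minimizers of the linearized criterion in [1, Theorem 4] scale linearly with $(e,\lambda)$, so they cannot describe these estimates. The appendix of [1] states the linearization under the further premise that the estimate is already within $\delta$ of the truth. Theorem 2 shows that consistency and a finite CRB do not imply this premise.

### C. Nonuniform Arrays

Theorem 1 depends on the array being uniform. Consider sensors at a set $\mathcal I$ of integer positions, so that $a(\theta)=(e^{-ji\theta})_{i\in\mathcal I}$.

**Proposition 1.** For every $d\ge1$, there is an array of $3d+2$ sensors and a consistent single-snapshot decomposition of order $4d+1$ with the following property. For every small $\lambda>0$, there is a noise vector with $|e|\le C\lambda$ for which some CLASS estimate has a DOA error of at least $c\lambda^{1/(2d+1)}$.

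*Proof.* See Appendix D.

## IV. Statistical Results

Consider a decomposition from Theorem 2 in white circular Gaussian noise of variance $\sigma^2$. By part a), its Fisher information is nonsingular. The CRB for each DOA is therefore a finite constant times $\sigma^2$.

**Corollary 2.** There are $c,\lambda_0>0$ with the following property. Let $h\le\sigma$, and select $\lambda\in[0,\lambda_0]$ by any rule, which may use both the data and the true decomposition. For small $\sigma$, with probability at least $1/3$, every estimate satisfies
$$F\ge c\sigma^\beta\qquad\text{and}\qquad|\pi_l|\ge c\sigma^\beta\quad\text{for all }l.$$
In particular, with $\mathrm{SNR}=\sigma^{-2}$,
$$\frac{\mathbb E\,\pi_l^2}{\mathrm{CRB}(\theta_l)}\ge c\,\mathrm{SNR}^{(2k-1)/(4k-1)}.$$

*Proof.* The probability of the event $\langle w,e\rangle\ge\epsilon(|e|+\sigma)$ does not depend on $\sigma$, and it tends to $1/2$ as $\epsilon\to0$. Fix $\epsilon$ so that it is at least $2/5$, and take $\lambda_0=\delta_0/2$. On this event, (3) holds and $\delta\ge\epsilon\sigma/|w|$. Moreover, $|e|+h\le\delta_0/2$ with probability tending to one. Theorem 2 then applies to all $\lambda\le\lambda_0$ simultaneously. ∎

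With the parameters of Corollary 1, the SNR exponent is at least $1/2-1/m$.

Values $\lambda>\lambda_0$ do not give convergent estimates. In that case either $\hat\mu=0$, or $|a^H\hat z|=1$ somewhere and the residual has norm at least $\lambda_0/\sqrt m$.

## V. Concluding Remarks

On uniform linear arrays, consistency guarantees a square-root rate and no better exponent across array sizes. In the worst cases, the loss against the CRB grows as a power of the SNR, and tuning the regularization parameter does not remove it.

The slow decompositions satisfy exact algebraic relations, and we do not claim that they are typical. They are compatible with the linear rates known under nondegeneracy. We have not determined the best exponent for a fixed number of sensors: for $m\ge18$, it lies between $1/2$ and $1/2+1/m$. The Gaussian lower bound is proved for one snapshot only.

## Appendix A. Proof of Lemma 2

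Write $\nu=|\mu|$, $\nu_0=|\mu_0|$, $\zeta=e^{j\theta}$ and $\varepsilon=|\Phi\mu-X_0|+\sqrt{b(\mu)}$. Here and below,
$$\Omega(\theta)=\prod_{l=1}^n\sin\frac{\theta-\theta_l}2.$$
By (2) and the Cauchy–Schwarz inequality,
$$\int|\kappa-\eta|\,d\nu+\int\sqrt q\,d\nu=O(\varepsilon).\tag{4}$$
Let $\mathcal W$ be the complex span of the functions $\zeta^{-i}\eta_t$, for $0\le i<m$ and $1\le t\le T$. The entries of $\Phi\mu$ are $\int\zeta^{-i}\kappa_t\,d\nu$. Hence
$$\int f\,d(\nu-\nu_0)=O(\varepsilon)\tag{5}$$
for each $f\in\mathcal W$. We extend (5) to every fixed smooth $f$.

**Case 1: $q\not\equiv0$.** The nonnegative trigonometric polynomial $q$ has zeros $\vartheta_i$ of orders $2k_i$, with $\sum k_i\le m-1$. Choose a linear combination $\eta_*$ of the components of $\eta$ that is nonzero at every $\vartheta_i$.

Hermite interpolation gives $\varphi\in\operatorname{span}\{1,\zeta^{-1},\dots,\zeta^{1-m}\}$ such that $\varphi-f/\eta_*$ vanishes to order at least $k_i$ at each $\vartheta_i$. Then $\varphi\eta_*\in\mathcal W$ and $|f-\varphi\eta_*|\le C\sqrt q$. Since $q$ vanishes on the support of $\nu_0$, (4) gives (5).

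**Case 2: $q\equiv0$.** Write $\eta=\zeta^r\tilde\eta$, where $\tilde\eta$ is a vector polynomial of degree $d'$ with $\tilde\eta(0)\ne0$ and $r+d'\le m-1$. The identity $|\eta|=1$ extends to
$$\sum_t\tilde\eta_t(\zeta)\overline{\tilde\eta_t(1/\bar\zeta)}=1\qquad(\zeta\ne0).$$
Thus the components of $\tilde\eta$ have no common complex zero. We can therefore choose coprime linear combinations $f_1,f_2$ of them, with $\deg f_1=d'$.

Any polynomial $P$ of degree at most $m-1+d'$ can be written as $f_1P_1+f_2P_2$ with $\deg P_1,\deg P_2\le m-1$. Indeed, solve $f_2P_2\equiv P$ modulo $f_1$ with $\deg P_2<d'$, and divide. It follows that
$$\mathcal W=\operatorname{span}\{\zeta^i:\ r-m+1\le i\le r+d'\}.$$
Taking real parts, (5) holds for all trigonometric polynomials of degree at most $K=\max(m-1-r,\ r+d')$.

We claim that $n\le K$. Otherwise the Toeplitz moment matrix of $\nu_0$ of order $K+1$ is positive definite. It remains so after subtracting a small point mass at a new location. By Carathéodory's theorem, the remainder is the moment matrix of a finitely supported positive measure. Adding the point mass back gives a positive measure $\nu'\ne\nu_0$ with the same moments up to degree $K$. Then $\eta\nu'$ has the same data and norm as $\mu_0$, contradicting consistency.

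Since $n\le K$, some trigonometric polynomial $\varphi$ of degree at most $K$ matches $f$ and $f'$ at every $\theta_l$. Thus $|f-\varphi|\le C\Omega^2$. The polynomial $\Omega^2$ has degree $n$, so (5) gives $\int\Omega^2d\nu=O(\varepsilon)$. This proves (5) for $f$.

**The error measures.** In both cases, taking $f=\Omega^2$ bounds $F$ and every $D_l$ by $O(\varepsilon)$. To bound $\pi_l$, take a smooth $f$ equal to $\theta-\theta_l$ on $I_l$ and to zero on the other intervals. To bound $\Delta_l$, take $f=\eta_t$ on $I_l$ and zero on the other intervals, and use (4). In each integral, the part outside the intervals is $O(F)$. ∎

## Appendix B. Construction of the Sources

Let $\mathcal T_i$ be the real homogeneous polynomials of degree $i$ in $\sin(\theta/2)$ and $\cos(\theta/2)$. Let $\mathcal T_i^{\mathbb C}$ be their complex span, which is spanned by $e^{j\omega\theta}$ for $\omega=-i/2,-i/2+1,\dots,i/2$. A nonzero element has at most $i$ zeros in $[0,2\pi)$, counted with multiplicity. Interpolation at $i+1$ distinct points is uniquely solvable. Put $S(\theta)=\sin(\theta/2)$.

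The next lemma describes a maximally flat phase approximation of the kind introduced by Thiran [13]. Its zero count is the classical Sturm–Hurwitz argument.

**Lemma 3.** Let $L>d\ge1$ be integers, and put $\omega_i=(L-d)/2+i$ for $0\le i\le d$. There is a unique $G=e^{jL\theta/2}N$, with $N\in\mathcal T_d^{\mathbb C}$, such that
$$g:=\operatorname{Im}G=\theta^{2d+1}+O(\theta^{2d+2}).$$
It has the following properties.

**a)** $g=\sum_i c_i\sin\omega_i\theta$, with $c_0\ne0$.

**b)** $g$ has exactly $L-d-1$ zeros in $(0,2\pi)$, and they are simple.

**c)** $N$ and $\bar N$ are coprime. In particular, $G$ has no real zero.

*Proof.* The map $N\mapsto g$ is a real-linear bijection onto the solutions of
$$\prod_{i=0}^d(\partial_\theta^2+\omega_i^2)\,g=0.$$
Prescribing $2d+2$ initial values gives existence and uniqueness, and uniqueness makes $g$ odd. If $c_0=0$, then $g$ would solve an equation of order $2d$ with zero initial values. This proves a).

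Let $R$ count the sign changes of $g$ in $[0,2\pi)$, including the one at $0$. Since $g(\theta+2\pi)=(-1)^{L+d}g(\theta)$, we have $R\equiv L-d\pmod2$. Let $\Psi\in\mathcal T_R$ be the product of $\sin((\theta-\vartheta)/2)$ over these points. Then $g\Psi$ has constant sign. If $R<L-d$, orthogonality of the frequencies would give $\int_0^{2\pi}g\Psi=0$. Hence $R\ge L-d$. On the other hand, $g\in\mathcal T_{L+d}$ has at most $L-d-1$ zeros besides its zero of order $2d+1$ at the origin. This proves b).

If c) fails, the greatest common divisor of $N$ and $\bar N$ can be taken to be a real $A\in\mathcal T_r$ with $r\ge1$. Then $g/A=\operatorname{Im}(e^{jL\theta/2}N/A)$ solves an equation of the above type of order $2(d-r)+2$. It vanishes at $0$ to order at least $2d+1-r\ge2(d-r)+2$. It is therefore zero, a contradiction. ∎

**Choice of initial directions.** Take the parameters of Theorem 2 and $L=m-1$, so that $L-d=n+k-1$. Lemma 3 supplies $n+k-2\ge n+1$ simple zeros. We choose $n$ of them so that
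$$J=\int_0^{2\pi}g\,\Omega\,S^{k-1}\,d\theta\ne0.\tag{6}$$
To see that this is possible, note that $L-d=2d+2k-1$ is odd. The highest harmonic of $\Omega S^{k-1}$ is therefore a nonzero multiple of $\sin(\omega_0\theta-\frac12\sum_l\theta_l)$. By Lemma 3a) and orthogonality, $J$ is a nonzero multiple of $\cos(\frac12\sum_l\theta_l)$.

If this cosine vanishes, replace one chosen zero by an unused one. Its argument changes by a nonzero amount of absolute value less than $\pi$, so the new cosine is nonzero.

**A fixed point.** Surround the chosen zeros by small disjoint closed intervals in $(0,2\pi)$ on which $g'\ne0$. Let $Q$ be their product. For $\vartheta\in Q$ and small $\rho>0$, define
$$q=\rho\,\Omega_\vartheta^2S^{2k},$$
where $\Omega_\vartheta$ is the product $\Omega$ with zeros $\vartheta$. This trigonometric polynomial has degree $n+k\le m-1$.

By the Fejér–Riesz theorem, $1-q=|\eta|^2$ for a polynomial $\eta$ in $e^{j\theta}$ of degree at most $m-1$. Take the factor with no zeros in the closed unit disc and a positive constant coefficient. It depends continuously on $(\rho,\vartheta)$ and tends to $1$ as $\rho\to0$, uniformly on $Q$.

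The linear system defining $G$ in Lemma 3 is nonsingular. Hence, for small $\rho$, there is a unique $G_{\rho,\vartheta}\in e^{jL\theta/2}\mathcal T_d^{\mathbb C}$ with
$$\operatorname{Im}(\bar\eta\,G_{\rho,\vartheta})=\theta^{2d+1}+O(\theta^{2d+2}).$$
The function on the left depends continuously on $(\rho,\vartheta)$ and tends to $g$ in $C^1$ as $\rho\to0$, uniformly on $Q$. It thus has exactly one zero in each of the chosen intervals. These zeros define a continuous map from $Q$ to itself, which has a fixed point by Brouwer's theorem.

As $\rho\to0$, the fixed points tend to the initial directions. Coprimality and (6) therefore persist for small $\rho$. Fix such a $\rho$.

From now on, $\theta_l$, $\Omega$, $\eta$ and $G=e^{jL\theta/2}N$ refer to the fixed point, and $g=\operatorname{Im}(\bar\eta G)$. Since $2d+1\ge k$, we have
$$1-|\eta|^2=\rho\,\Omega^2S^{2k},\qquad |g|\le C|\Omega||S|^k,\qquad J\ne0.\tag{7}$$
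Moreover, $N$ and $\bar N$ are coprime, and $G/\eta$ is real and nonzero at $0,\theta_1,\dots,\theta_n$.

Set $\gamma_l=\eta(\theta_l)$, and let $z_0$ be the coefficient vector of $\eta$.

## Appendix C. Proof of Theorem 2

We identify a vector $z$ with its polynomial $f=a^Hz$. Thus $\langle f,\Phi\mu\rangle=\operatorname{Re}\int\bar f\,d\mu$, and the polynomials form the space $e^{jL\theta/2}\mathcal T_L^{\mathbb C}$. All Bregman distances refer to $z_0$.

**Step 1: Consistency and the Jacobian.** We have $b(\mu_0)=0$, so $\mu_0$ is optimal. By (2) and (7), every optimal decomposition is supported on $\{0,\theta_1,\dots,\theta_n\}$. These $n+1\le m$ steering vectors are linearly independent. Hence $\mu_0$ is consistent.

The range of the Jacobian is
$$\mathcal J=\Big\{\sum_l\big(\alpha_la(\theta_l)+\tau_l\gamma_la'(\theta_l)\big):\ \alpha_l\in\mathbb C,\ \tau_l\in\mathbb R\Big\}.$$
A polynomial $f$ is orthogonal to $\mathcal J$ exactly when
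$$f(\theta_l)=0,\qquad \operatorname{Re}\big(\bar\gamma_lf'(\theta_l)\big)=0\qquad(1\le l\le n).$$
The first conditions mean that $f=e^{jL\theta/2}\Omega v$, with $v\in\mathcal T^{\mathbb C}_{d+k-1}$. In that case,
$$\operatorname{Re}(\bar Gf)=\Omega\operatorname{Re}(\bar Nv),\qquad \operatorname{Re}(\bar Nv)\in\mathcal T_{n-1}.\tag{8}$$
Differentiate (8) at $\theta_l$, where $G(\theta_l)$ is a nonzero real multiple of $\gamma_l$. The second conditions then say that $\operatorname{Re}(\bar Nv)$ vanishes at $n$ points, so it vanishes identically. By coprimality, $v=jN\chi$ with $\chi$ real. Therefore
$$\mathcal J^\perp=\{jG\Omega\chi:\ \chi\in\mathcal T_{k-1}\}.\tag{9}$$
It follows that $\dim\mathcal J=2m-k=3n$, which proves a).

By full rank, for each $l$ there is a polynomial $f_l$ vanishing at all the $\theta_i$, with $\operatorname{Re}(\bar\gamma_if_l'(\theta_i))$ equal to $1$ for $i=l$ and to $0$ otherwise. Its function $\operatorname{Re}(\bar Nv)$ in (8) is nonzero and has the $n-1$ zeros $\theta_i$, $i\ne l$. It cannot also vanish at $0$. Hence
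$$\xi_l:=\operatorname{Re}(\bar f_l\eta)(0)\ne0.\tag{10}$$

Finally, put $w=\pm jG\Omega S^{k-1}$. Parseval's identity gives $|\langle w,z_0\rangle|=|J|/2\pi$. Choose the sign so that $\langle w,z_0\rangle<0$.

**Step 2: An upper bound on the optimal cost.** We prove that, for all small $x\in\mathbb C^m$,
$$0\le V(x_0+x)-\langle z_0,x_0+x\rangle\le C|x|^{2\beta}.\tag{11}$$
The left inequality follows from $|\eta|\le1$. For the right one, write $|x|=u^{4k-1}$ and $t=u^{2k}=|x|^\beta$.

Near the origin, let $\Gamma=\pm G/|G|$, with the sign chosen so that $\Gamma(0)=\eta(0)$. By (7), $|\Gamma-\eta|=O(|\theta|^k)$. Consider
$$\mu_1=\sum_{i=1}^k\Gamma(iu)(t+jy_i)\,[iu],\qquad y_i\in\mathbb R.$$
For $\chi\in\mathcal T_{k-1}$,
$$\langle jG\Omega\chi,\Phi\mu_1\rangle=\pm\sum_{i=1}^k|G(iu)|\,\Omega(iu)\,\chi(iu)\,y_i.$$
The Lagrange basis of $\mathcal T_{k-1}$ at the nodes $u,\dots,ku$ has norm $O(u^{1-k})$. By (9), we can therefore choose
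$$y_i=O(|x|u^{1-k})=O(tu^k)$$
so that $x-\Phi\mu_1\in\mathcal J$. The measure $\mu_1$ has mass $O(t)$, and its phases differ from $\eta$ by $O(u^k)$. Thus (2) gives $b(\mu_1)=O(tu^{2k})=O(t^2)$.

The vector $x-\Phi\mu_1$ has norm $O(t)$, so its coordinates $\alpha_l,\tau_l$ in $\mathcal J$ are $O(t)$. Define
$$\mu_2=\sum_l(p_l\gamma_l+\alpha_l)\,[\theta_l+\tau_l/p_l].$$
Taylor expansion and (2) give
$$\Phi(\mu_1+\mu_2)=x_0+x+O(t^2),\qquad b(\mu_2)=O(t^2).$$
The remaining discrepancy has a decomposition $\mu_3$ of norm $O(t^2)$, and $b(\mu_3)\le2\|\mu_3\|$. Since $b$ is subadditive, $\mu_1+\mu_2+\mu_3$ proves (11).

**Step 3: The perturbation seen by an estimate.** As $2\beta>1$, (11) shows that $V$ is differentiable at $x_0$. Hence $z_0$ is the only verifier. By Lemma 1, every limit point of $\hat z$ as $\delta\to0$ is a verifier, so $\hat z\to z_0$ uniformly.

Now assume (3), and put $t=\delta^\beta$. For small $\delta$,
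$$\langle w,\hat x-x_0\rangle=\langle w,e\rangle-\lambda\langle w,\hat z\rangle\ge c\delta.\tag{12}$$
Lemma 1 and (11) give
$$b:=b(\hat\mu)\le Ct^2.\tag{13}$$
Lemma 2 now gives $\operatorname{Err}(\hat\mu)\le Ct$.

**Step 4: False alarms.** Let $\nu=|\hat\mu|$ and $M=\int\Omega^2d\nu$. By (2) and (7), $\int\Omega^2S^{2k}d\nu\le Cb$. Hölder's inequality gives
$$\int\Omega^2|S|^r\,d\nu\le CM^{1-r/(2k)}\,b^{r/(2k)}\qquad(0<r<2k).\tag{14}$$
By (7),
$$|\operatorname{Re}(\bar w\kappa)|\le|\operatorname{Re}(\bar w\eta)|+|w||\kappa-\eta|\le C\Omega^2|S|^{2k-1}+C|\Omega||S|^{k-1}|\kappa-\eta|.$$
Integrate this inequality against $\nu$. Apply (14) with $r=2k-1$ to the first term. For the second, use the Cauchy–Schwarz inequality, (2), and (14) with $r=2k-2$. Since $\langle w,x_0\rangle=0$, (12) yields
$$c\delta\le CM^{1/(2k)}\,b^{1-1/(2k)}.$$
Using (13) and $\delta^{2k}=t^{4k-1}$, we obtain
$$M\ge c\,\frac{t^{4k-1}}{t^{4k-2}}=ct.\tag{15}$$
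On the intervals $I_l$, the function $|S|$ is bounded away from zero.Ther contribution to $M$ is therefore $O(b)=O(t^2)$. Hence $F\ge ct$.

**Step 5: DOA errors.** The definition of $f_l$ and (10) give, on the whole circle,
$$\operatorname{Re}(\bar f_l\eta)=(\theta-\theta_l)\mathbf 1_{I_l}+\frac{\xi_l}{\Omega(0)^2}\,\Omega^2+O(\Omega^2|S|).$$
Indeed, the remainder vanishes to second order at every $\theta_i$, vanishes at $0$, and is bounded elsewhere.

Also $|f_l|\le C|\Omega|$, so replacing $\kappa$ by $\eta$ in $\int\operatorname{Re}(\bar f_l\kappa)\,d\nu$ changes it by $O(\sqrt{Mb})$. Using (14) with $r=1$, we find
$$\langle f_l,\hat x-x_0\rangle=p_l\pi_l+\frac{\xi_l}{\Omega(0)^2}M+O\big(M^{1-1/(2k)}b^{1/(2k)}+\sqrt{Mb}\big).$$
The left side is $O(\delta)=o(M)$. By (13) and (15), $b/M=O(t)$, so the remainder is also $o(M)$. Thus
$$p_l\pi_l=-\Big(\frac{\xi_l}{\Omega(0)^2}+o(1)\Big)M,$$
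and $|\pi_l|\ge ct$ for every $l$. ∎

## Appendix D. Proof of Proposition 1

Take $L=5d+1$ and
$$\mathcal I=\{0,\dots,d\}\cup\{L-d,\dots,L+d\}.$$
Let $G,N,g$ be the functions of Lemma 3 for these parameters. The zeros of $g$ in $[0,2\pi)$ are $\theta_0=0,\theta_1,\dots,\theta_{4d}$. Set $\mu_0=\sum_{l=0}^{4d}[\theta_l]$.

For a positive measure, the data determine exactly the integrals of the functions
$$f=A+\operatorname{Re}(e^{jL\theta}B),\qquad A\in\mathcal T_{2d},\quad B\in\mathcal T_{2d}^{\mathbb C}.$$
Define $\mathcal Rf=|N|^2A+\operatorname{Re}(\bar N^2B)\in\mathcal T_{4d}$. From $G=\bar G+2jg$, we get
$$|N|^2e^{jL\theta}=\bar N^2+2jg\,e^{jL\theta/2}\bar N.$$
Since $N$ has no real zero, it follows that
$$f=\frac{\mathcal Rf}{|N|^2}+O(|g|).\tag{16}$$
The polynomials $N^2$ and $\bar N^2$ are coprime of degree $2d$. By Bézout's identity, every element of $\mathcal T_{4d}$ equals $\bar N^2B_1+N^2B_2$ with $B_1,B_2\in\mathcal T^{\mathbb C}_{2d}$. Taking real parts shows that $\mathcal R$ is onto.

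The sensor at position $0$ gives the verifier $\eta\equiv1$, with coefficient vector $z_0$. Thus the noiseless minimizers are exactly the positive measures with the same data as $\mu_0$. The function
$$g^2=\tfrac12|N|^2-\tfrac12\operatorname{Re}(e^{jL\theta}N^2)$$
is one of the functions $f$ above. Hence every minimizer is supported on the $4d+1$ zeros of $g$. By (16) and the surjectivity of $\mathcal R$, the data determine its weights. Therefore $\mu_0$ is consistent.

Now move $\theta_0$ to a small $t>0$. Interpolation in $\mathcal T_{4d}$ gives weights $1+O(t)$ on $t,\theta_1,\dots,\theta_{4d}$ such that the resulting positive measure $\mu_t$ satisfies
$$\int\frac H{|N|^2}\,d\mu_t=\int\frac H{|N|^2}\,d\mu_0\qquad\text{for all }H\in\mathcal T_{4d}.$$
By (16),
$$|\Phi\mu_t-\Phi\mu_0|=O(|g(t)|)=O(t^{2d+1}).$$
Take $\lambda=t^{2d+1}$ and $e=\Phi\mu_t-\Phi\mu_0+\lambda z_0$, so that $|e|\le C\lambda$. The residual of $\mu_t$ is $\lambda z_0$, and $\eta\equiv1$ matches its phases. Hence $\mu_t$ minimizes (1). Its DOA error at $\theta_0$ is $t(1+O(t))$, with $t=\lambda^{1/(2d+1)}$. ∎
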